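\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\Ex}{\mathop{\bf E}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\symm}{{\mbox{\bf S}}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mysubsection}[1]{\paragraph{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Convex Envelope of Sparsity under Eigenvalue Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse covariance selection, the $l_1$ norm stands in for the number of edges of a graphical
model, and the inverse covariance matrix $X$ may be confined to a set
$\alpha\id\preceq X\preceq\beta\id$ with finite bounds. We ask for the tightest convex lower bound
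on the number of edges over this set. We first show that the scaled $l_1$ norm is the answer at $X$
exactly when $X-\alpha\id$ and $\beta\id-X$ are diagonally dominant and the odd-set inequalities of
the matching polytope hold. We then give an explicit convex penalty, built from the squared $l_1$
norms of the rows, which is within a factor $O(\kappa^2)$ of the envelope in every dimension. Here
$\kappa$ is the larger of the condition numbers of $X-\alpha\id$ and $\beta\id-X$. The order
$\kappa^2$ is optimal for this penalty, while the $l_1$ norm can be off by order $\sqrt n$ already
at $\kappa=3$. With no restriction on $\kappa$, approximating the envelope within any constant
factor is NP-hard. The main tool is the existence of an unbiased rounding of a matrix whose
spectral error is bounded for every outcome, with no logarithmic loss.
\end{abstract}

\section{Introduction}
Let $X$ be the inverse covariance matrix of $n$ jointly Gaussian variables. Its non-zero
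off-diagonal entries are the edges of the associated graphical model, and covariance selection
\cite{Dem72} looks for a model that fits the data with few edges. Banerjee, d'Aspremont and
El Ghaoui \cite{BdEG05} proposed to solve, for a sample covariance matrix $\Sigma$,
\begin{equation}\label{eq:ml}
\max_{X\in\Q}\ \log\det X-\langle\Sigma,X\rangle-\rho\|X\|_1,\qquad
\Q:=\{X\in\symm^n:\alpha\id\preceq X\preceq\beta\id\},
\end{equation}
where the entrywise $l_1$ norm replaces the count of non-zero entries; see also \cite{dBEG08}.

The usual justification for this replacement is that the $l_1$ norm is the convex envelope of the
count on a cube. But $\Q$ is not a cube: it is an interval for the eigenvalues. On a spectral ball,
Fazel \cite{Faz02} found the envelope of the \emph{rank}. Problem (\ref{eq:ml}) combines an entrywise
count with a spectral domain, and we know of no work that determines the envelope in this case. The
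closest results concern the count on balls of vector norms \cite{AFS12,BCD21} and convex hulls of
sparse rank-one matrices \cite{ROV14}. Covariance selection with the count itself is treated by
integer programming in \cite{BLP20}.

Bounding the envelope from above means writing a matrix as an average of sparse matrices, all of
which belong to $\Q$. This is related to entrywise sparsification \cite{AKL13,BKKS21}, from which we
borrow the idea of sampling an entry in proportion to its magnitude times the $l_1$ norm of its row.
The bounds in those papers carry a factor $\log n$ and hold only with high probability. Graph
sparsifiers \cite{BSS12,LWZ24} avoid the logarithm, but applied here they give a count governed by
the heaviest row, and they do not control the probability of each edge. Our lower bound is a
perspective relaxation in the sense of \cite{GL10}, and sums of squared $l_1$ norms are known as
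exclusive lasso penalties \cite{ZJH10}. What is new is that, for bounded $\kappa$, no convex function
improves on this simple bound by more than a constant factor.

The paper is arranged as follows. We define the envelope and find the matrices at which the $l_1$
norm attains it (section \ref{s:prelim}). We determine it up to a factor $O(\kappa^2)$, together with
the achievable edge probabilities (section \ref{s:envelope}). We show that $\kappa^2$ is the right
order for our penalty, and that the envelope is hard to approximate on all of $\Q$ (section
\ref{s:complexity}). Section \ref{s:examples} draws consequences for convex relaxations and compares
the two penalties.

\section{Preliminaries}
\label{s:prelim}

\mysubsection{Problem setup}
Fix $0\le\alpha<\beta<\infty$. We write $\|\cdot\|$ for the spectral norm, and $\Card(X)$ for the
number of ordered pairs $i\ne j$ with $X_{ij}\neq0$. All random matrices below take finitely many
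values. A \emph{representation} of $X\in\Q$ is a random matrix $B$ with values in $\Q$ and $\Ex B=X$.
The convex envelope of $\Card$ on $\Q$, that is, the largest convex function below it, is
\[
\phi(X)=\min\{\Ex\Card(B): B\mbox{ is a representation of }X\}.
\]
The minimum is attained, by Carath\'eodory's theorem, compactness, and lower semicontinuity of $\Card$.
Set
\[
r_i(X)=\sum_{j\ne i}|X_{ij}|,\qquad v_i(X)=(X_{ii}-\alpha)(\beta-X_{ii}).
\]
With the convention $0/0=0$, we compare $\phi$ with the two functions
\begin{equation}\label{eq:psi}
\ell(X)=\frac{2}{\beta-\alpha}\sum_{i=1}^n r_i,\qquad
\Psi(X)=\sum_{i=1}^n\max\left\{\frac{2r_i}{\beta-\alpha},\ \frac{r_i^2}{v_i}\right\}.
\end{equation}
Up to scaling and a term linear in $X$, the function $\ell$ is the penalty in (\ref{eq:ml}). For
$\alpha\id\prec X\prec\beta\id$, let $\kappa(X)$ be the larger of the condition numbers of
$X-\alpha\id$ and $\beta\id-X$.

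The quantities $\phi,\ell,\Psi,\kappa$ are unchanged when $X$ is replaced by
$(X-\alpha\id)/(\beta-\alpha)$ and the bounds by $0$ and $1$. \emph{In all proofs and examples we
therefore take $\alpha=0$, $\beta=1$.} They are then also invariant under $X\mapsto\id-X$.

\mysubsection{Lower bounds}
Every $B\in\Q$ satisfies $B^2\preceq B$, so that
\begin{equation}\label{eq:row}
\sum_{j\ne i}B_{ij}^2\le B_{ii}(1-B_{ii})\le 1/4 .
\end{equation}
If row $i$ has $d_i$ non-zero off-diagonal entries, this gives $2r_i\le d_i$ and, by Cauchy--Schwarz,
$r_i^2\le d_iv_i$. Thus $\Psi\le\Card$. Since $r_i$ is convex and $v_i$ is concave, $\Psi$ is convex;
it can be represented by second-order cone constraints. Hence
\[
\ell\le\Psi\le\phi\quad\mbox{on }\Q .
\]

The same argument applies edge by edge. Call a symmetric array $(z_{ij})_{i\neq j}$ of non-negative
numbers \emph{admissible} for $X$ if
\begin{equation}\label{eq:adm}
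2|X_{ij}|\le(\beta-\alpha)z_{ij}\quad(i\ne j),\qquad
\sum_{j\ne i}\frac{X_{ij}^2}{z_{ij}}\le v_i(X)\quad(1\le i\le n).
\end{equation}
For any representation $B$ of $X$, the edge probabilities $z_{ij}=\Prob(B_{ij}\ne0)$ are admissible.
This follows from (\ref{eq:row}), the inequality $X_{ij}^2\le z_{ij}\Ex B_{ij}^2$, and concavity of $v_i$.

There is also an admissible array whose sum is comparable to $\Psi$. With $t_i=\max\{2,r_i/v_i\}$, take
\begin{equation}\label{eq:z}
z_{ij}=|X_{ij}|\max\{t_i,t_j\}.
\end{equation}
Then $\sum_{j\neq i}X_{ij}^2/z_{ij}\le r_i/t_i\le v_i$, and
$\sum_{i\ne j}z_{ij}\le2\sum_ir_it_i=2\Psi(X)$.

\mysubsection{When the $l_1$ bound is exact}
Edmonds' theorem \cite{Edm65} says that non-negative numbers $y_e$, indexed by unordered pairs, are
the edge probabilities of a random matching if and only if $\sum_{e\ni i}y_e\le1$ for every $i$ and
$\sum_{e\subset S}y_e\le(|S|-1)/2$ for every set $S$ of odd size.

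\begin{theorem}\label{t:exact}
For $X\in\Q$, we have $\phi(X)=\ell(X)$ if and only if
\[
r_i(X)\le\min\{X_{ii}-\alpha,\ \beta-X_{ii}\}\ \mbox{ for all }i,\qquad
\sum_{i,j\in S,\ i\ne j}|X_{ij}|\le(\beta-\alpha)\frac{|S|-1}{2}\ \mbox{ for all $S$ of odd size}.
\]
\end{theorem}

\begin{proof}
For an optimal representation,
$\phi(X)=\Ex\Card(B)\ge2\sum_{i\ne j}\Ex|B_{ij}|\ge\ell(X)$.
Equality forces $|B_{ij}|\in\{0,1/2\}$ and $\Prob(B_{ij}\ne0)=2|X_{ij}|$ for $i\neq j$. By
(\ref{eq:row}), a row with an off-diagonal entry $\pm1/2$ has no other non-zero off-diagonal entry,
and has $B_{ii}=1/2$. So the graph of $B$ is a matching, which gives the odd-set inequalities. Also
$r_i(B)\le\min\{B_{ii},1-B_{ii}\}$, and taking expectations gives the row inequalities.

Conversely, the conditions imply $2r_i\le1$, so there is a random matching that contains $\{i,j\}$
with probability $2|X_{ij}|$. On a matched pair, put $B_{ii}=B_{jj}=1/2$ and
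$B_{ij}=B_{ji}=\sgn(X_{ij})/2$. Vertex $i$ is unmatched with probability $1-2r_i$; in that case put
$B_{ii}=(X_{ii}-r_i)/(1-2r_i)\in[0,1]$. All other entries are zero. This is a representation of $X$
with $\Ex\Card(B)=\ell(X)$.
\end{proof}

When $\alpha=0$ and $\Tr X\le\beta$, the conditions reduce to $r_i\le X_{ii}$ for all $i$. Indeed,
these inequalities imply $X_{ii}+r_i\le\Tr X$ and $\sum_ir_i\le\Tr X$. This case covers the a priori
bound $\beta=n/\rho$ of \cite{BdEG05}, because the solution of (\ref{eq:ml}) without eigenvalue bounds
satisfies $\langle\Sigma,X\rangle+\rho\|X\|_1=n$. At such a solution, the $l_1$ norm is the best convex
proxy exactly when $X$ is diagonally dominant.

\section{Estimating the Envelope}
\label{s:envelope}

\mysubsection{Main result}
Up to a factor $O(\kappa^2)$, the conditions (\ref{eq:adm}) are the only constraints on the edge
probabilities.

\begin{theorem}\label{t:main}
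There is an absolute constant $C$ such that the following holds for all $n$, all
$0\le\alpha<\beta<\infty$, and all $X$ with $\alpha\id\prec X\prec\beta\id$. For every admissible
$z$, there is a representation $B$ of $X$ with
\[
\Prob(B_{ij}\ne0)\le C\kappa(X)^2z_{ij}\qquad(i\ne j).
\]
In particular,
\[
\Psi(X)\le\phi(X)\le2C\kappa(X)^2\,\Psi(X).
\]
\end{theorem}

For an interpretation, let $\alpha=0$ and $\beta\ge2\|X\|$. Then $\kappa(X)$ is the ordinary
condition number of $X$. If $b_i=(-X_{ij}/X_{ii})_{j\ne i}$ is the vector of coefficients in the
regression of variable $i$ on the others, then $\beta\Psi(X)$ is within a factor $2$ of
\[
\sum_{i=1}^nX_{ii}\max\{\|b_i\|_1,\ \|b_i\|_1^2\}.
\]
The $l_1$ penalty keeps only the first term of each maximum.

\mysubsection{Idea of the proof}
We keep each entry with a prescribed probability and rescale it to preserve its mean. If the choices
are independent, some rows receive too many entries and the result can leave $\Q$. We therefore round
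the probabilities one binary digit at a time, as in \cite{LSV86}. At each digit we choose signs that
keep both the spectral error and the row variances under control, and then multiply all of them by
one fair random sign. This removes the bias at no cost in norm.

The signs come from a theorem of Kyng, Luh and Song \cite{KLS20}, which builds on \cite{MSS15}: for
any vectors $u_1,\ldots,u_k$, there are $\chi_1,\ldots,\chi_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:kls}
\Big\|\sum_e\chi_eu_eu_e^T\Big\|\le4\,\Big\|\sum_e(u_eu_e^T)^2\Big\|^{1/2}.
\end{equation}

\mysubsection{Choosing signs}
Let $\e_1,\ldots,\e_n$ be the standard basis. For a pair $e=\{i,j\}$ with $i<j$, write
$A_e=\e_i\e_j^T+\e_j\e_i^T$.

\begin{lemma}\label{l:signs}
Let $F$ be a set of pairs, with weights $|w_e|\le1$ such that $\sum_{e\in F,\,e\ni i}w_e^2\le V$ for
all $i$. There are signs $(\chi_e)_{e\in F}$ with
\[
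\Big\|\sum_{e\in F}\chi_ew_eA_e\Big\|\le32\sqrt V,\qquad
\Big|\sum_{e\in F,\,e\ni i}\chi_ew_e^2\Big|\le16\sqrt V\quad(1\le i\le n).
\]
\end{lemma}

\begin{proof}
For $e=\{i,j\}$ with $i<j$, define a vector in $\reals^{3n}$, in three blocks:
\[
u_e=\sqrt{|w_e|}\ \big(\e_i,\ \sgn(w_e)\e_j,\ \sqrt{|w_e|}(\e_i+\e_j)\big).
\]
It is supported on four coordinates, each of square at most $|w_e|$. If $\Pi_e$ is the projector on
these coordinates, then $(u_eu_e^T)^2\preceq16w_e^2\Pi_e$. Coordinate $i$ of any block is used only by
pairs containing $i$, so $\sum_e(u_eu_e^T)^2\preceq16V\id$. By (\ref{eq:kls}), there are signs for which
$H=\sum_e\chi_eu_eu_e^T$ has norm at most $16\sqrt V$. The first sum in the statement is the $(1,2)$
block of $H$ plus its transpose. The second is a diagonal entry of the $(3,3)$ block.
\end{proof}

\mysubsection{Unbiased rounding}
Put $C_0=1680$.

\begin{lemma}\label{l:round}
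Let $E$ be a set of pairs, and let $p_e\in[0,1]$ and $w_e\in\reals$ satisfy $|w_e|\le\tau$ and
$\sum_{e\ni i}p_ew_e^2\le\tau^2$ for all $i$. There is a random vector $\xi\in\{0,1\}^E$ with
$\Ex\xi=p$ such that, for every outcome,
\[
\Big\|\sum_{e\in E}(\xi_e-p_e)w_eA_e\Big\|\le C_0\tau .
\]
\end{lemma}

\begin{proof}
Scale so that $\tau=1$, and suppose first that all $p_e$ are multiples of $2^{-K}$. Starting from
$x^K=p$, we construct $x^k\in[0,1]^E$ with entries in $2^{-k}\mathbb Z$, for $k=K,\ldots,0$. Let
\[
V_k=\max\Big\{1,\ \max_i\sum_{e\ni i}x^k_ew_e^2\Big\},\qquad\mbox{so that }V_K=1.
\]
For $k\ge1$, let $F$ be the set of $e$ for which $2^kx_e^k$ is odd. On $F$ we have
$2^{-k}\le x_e^k\le1-2^{-k}$, so Lemma \ref{l:signs} applies with $V=2^kV_k$. Extend the resulting
$\chi$ by zero, draw a fresh fair sign $\epsilon_k$, and set
\[
x^{k-1}=x^k+\epsilon_k2^{-k}\chi .
\]
This vector lies in $[0,1]^E$, has entries in $2^{-(k-1)}\mathbb Z$, and has conditional mean $x^k$.

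The second bound of Lemma \ref{l:signs} gives $V_{k-1}\le V_k+16\cdot2^{-k/2}\sqrt{V_k}$, hence
$\sqrt{V_{k-1}}\le\sqrt{V_k}+8\cdot2^{-k/2}$. As $\sum_{k\ge1}2^{-k/2}<5/2$, we get
$\sqrt{V_k}\le21$ for all $k$. The first bound then shows that $\xi=x^0$ has spectral error at most
$\sum_k32\cdot21\cdot2^{-k/2}\le C_0$.

For general $p$, round each $p_e$ down to a multiple of $2^{-K}$, which preserves the hypotheses.
As $K\to\infty$, take a subsequential limit of the resulting laws on the finite set $\{0,1\}^E$.
\end{proof}

\begin{lemma}\label{l:sparse}
Let $Y\in\symm^n$, and let $z$ be a symmetric non-negative array with $2|Y_{ij}|\le z_{ij}$ for
$i\neq j$ and $\sum_{j\ne i}Y_{ij}^2/z_{ij}\le1$ for all $i$. For $0<\eta\le1$, there is a random
symmetric matrix $B$ with
\[
\Ex B=Y,\qquad\|B-Y\|\le\eta\ \mbox{ always},\qquad
\Prob(B_{ij}\ne0)\le(C_0/\eta)^2z_{ij}\quad(i\ne j).
\]
\end{lemma}

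\begin{proof}
Let $K=(C_0/\eta)^2\ge1$ and $E=\{e:0<Kz_e<1\}$. On $E$, set $p_e=Kz_e$ and $w_e=Y_e/p_e$. Then
$|w_e|\le1/(2K)$ and $\sum_{e\ni i}p_ew_e^2\le1/K$, so Lemma \ref{l:round} applies with
$\tau=K^{-1/2}$. Replace $Y_e$ by $\xi_ew_e$ for $e\in E$, and keep all other entries.
\end{proof}

\mysubsection{Proof of Theorem \ref{t:main}}
Let $a\le b$ be the extreme eigenvalues of $X$. Replacing $X$ by $\id-X$ if necessary, assume
$\theta:=a+b\le1$. The matrix $Y=X/\theta$ has its spectrum in $[\eta,1-\eta]$, where
$\eta=a/\theta\ge1/(2\kappa(X))$. The array $z/\theta$ satisfies the hypotheses of Lemma
\ref{l:sparse} for $Y$, since
\[
\sum_{j\ne i}\frac{Y_{ij}^2}{z_{ij}/\theta}\le\frac{v_i(X)}{\theta}\le\frac{X_{ii}}{\theta}\le1 .
\]
The lemma gives a random matrix $B'$ with mean $Y$ and $\|B'-Y\|\le\eta$, so $B'\in\Q$. Using an
independent coin, let $B=B'$ with probability $\theta$, and $B=0$ otherwise. Then $B$ is a
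representation of $X$, and
\[
\Prob(B_{ij}\ne0)\le\theta\,(C_0/\eta)^2\,z_{ij}/\theta\le4C_0^2\kappa(X)^2z_{ij}.
\]
This is the first claim, with $C=4C_0^2$. The second follows by taking $z$ from (\ref{eq:z}). \qed

\medskip
The constant is large, and we have not tried to reduce it. The function $\Psi$ can be evaluated in
$O(n^2)$ operations. The representation, however, rests on the existence statement (\ref{eq:kls}), and
we do not give a polynomial-time method for sampling it.

\section{Complexity}
\label{s:complexity}

\mysubsection{Dependence on the condition number}
The quadratic factor in Theorem \ref{t:main} cannot be improved. In the following example, the
positive semidefinite constraint forces a representation to include many entries that are too small
to affect $\Psi$.

\begin{theorem}\label{t:sharp}
There is an absolute constant $c>0$ such that, for every $\kappa\ge2$, there are a dimension $n$ and
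a non-diagonal $X\in\Q$ with $\kappa(X)\le\kappa$ and $\phi(X)\ge c\kappa^2\Psi(X)$.
\end{theorem}

\begin{proof}
Since $\phi\ge\Psi$, it is enough to construct, for each integer $d\ge4$, a non-diagonal matrix with
$\kappa(X)\le10^4d$ and $\phi(X)\ge10^{-4}d^2\Psi(X)$. Put $\delta=10^{-4}/d$, and fix an even integer
$q\ge\log(1/\delta)$.

\emph{The matrix.} Take a $d$-regular bipartite graph of girth greater than $2q$, for instance the
bipartite double cover of a graph from \cite{ES63}. Let $m$ be the size of each side, and let $T$ be its
$m\times m$ biadjacency matrix divided by $d$. Then $\|T\|\le1$. A closed walk of length $2k\le2q$ stays
in a tree, so there are at most $4^kd^k$ such walks from each vertex. Hence
\begin{equation}\label{eq:walks}
\Tr(TT^T)^k\le m(4/d)^k\qquad(k\le q).
\end{equation}
The matrix $N=TT^T-\id/d$ has zero diagonal and $d(d-1)$ non-zero entries per row, all equal to
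$d^{-2}$. Therefore
\begin{equation}\label{eq:N}
\langle N,TT^T\rangle=\|N\|_F^2\ge\frac{3m}{4d^2},\qquad\|TT^T\|_F^2\le\frac{2m}{d^2}.
\end{equation}
With $n=2m$, define
\[
X'=\frac{1-2\delta}{2}\begin{pmatrix}\id&T^T\\T&TT^T\end{pmatrix}+\delta\id,\qquad
U=\frac1{\sqrt2}\begin{pmatrix}\id&\id\\ \id&-\id\end{pmatrix},\qquad X=UX'U .
\]
The spectrum of $X$ lies in $[\delta,1-\delta]$, so $\kappa(X)\le10^4d$. The absolute row sums of
$X'$ are at most $1$, so $r_i(X)\le2$. The diagonal entries of $X$ are
\[
\frac14+\frac{1-2\delta}{4d}+\frac\delta2\pm\frac{1-2\delta}{2}\,T_{aa}\ \in\ [1/8,1/2].
\]
Thus $v_i(X)\ge7/64$, and $\Psi(X)\le74m$.

\emph{An identity.} Let $\tilde B$ be any representation of $X$. Then $B=U\tilde BU$ is a
representation of $X'$; write $B_{11},B_{12},B_{21},B_{22}$ for its blocks. Each off-diagonal entry of
$B_{22}$ is a combination of four off-diagonal entries of $\tilde B$, and these groups of four are
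disjoint. So $\Card(B_{22})\le\Card(\tilde B)$. Set
\[
W=\begin{pmatrix}-T&\id\end{pmatrix},\qquad R=WBW^T,\qquad\Delta=B_{21}-TB_{11},\qquad M=TB_{11}T^T .
\]
Expanding gives $B_{22}=R+\Delta T^T+T\Delta^T+M$. We have
\[
0\preceq R\preceq2\id,\qquad\Ex\Tr R=\delta\Tr WW^T\le2\delta m,\qquad
0\preceq M\preceq TT^T,\qquad\Ex M=TT^T/2 .
\]
Since $\Delta$ is a block of $WB$ and $B^2\preceq B$, we also have $\|\Delta\|_F^2\le\Tr R$.

Let $G$ be obtained from $N$ by setting to zero every entry at which $B_{22}$ is non-zero. Then
$\langle G,B_{22}\rangle=0$, which reads
\begin{equation}\label{eq:identity}
\langle N-G,M\rangle=\langle N,M\rangle+\langle G,R\rangle+2\langle GT,\Delta\rangle .
\end{equation}

\emph{Estimates.} By (\ref{eq:N}), $\Ex\langle N,M\rangle\ge3m/(8d^2)$. For every outcome,
$0\le G\le TT^T$ entrywise, so (\ref{eq:walks}) gives
\[
\Tr G^q\le m(4/d)^q,\qquad\|GT\|_F^2\le\Tr(TT^T)^3\le64m/d^3 .
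\]
H\"older's inequality for Schatten norms, followed by Jensen's inequality, yields
\[
\Ex|\langle G,R\rangle|\le\frac{4m^{1/q}}{d}\,2^{1/q}\,\Ex(\Tr R)^{1-1/q}
\le\frac{8\delta m}{d}\,\delta^{-1/q}\le\frac{24\delta m}{d}=0.0024\,\frac m{d^2}.
\]
By Cauchy--Schwarz,
\[
2\Ex|\langle GT,\Delta\rangle|\le2\sqrt{64m/d^3}\,\sqrt{2\delta m}\le0.23\,\frac m{d^2}.
\]
So the right side of (\ref{eq:identity}) has mean at least $m/(8d^2)$. The left side is at most
\[
\|N-G\|_F\|M\|_F\le d^{-2}\sqrt{\Card(B_{22})}\cdot\sqrt{2m}/d .
\]
Taking expectations gives $\Ex\Card(\tilde B)\ge md^2/128$. Hence $X$ is not diagonal, and
$\phi(X)/\Psi(X)\ge d^2/(128\cdot74)\ge10^{-4}d^2$.
\end{proof}

\mysubsection{Hardness on the whole set}
Unless P${}={}$NP, no efficiently computable substitute for $\Psi$ is accurate to a constant factor
on all of $\Q$. We use the following result of \cite{BGLR93}, in the form used in \cite{ABSS97}. For
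every constant $g>1$, given a set system and an integer $s\geq1$, it is NP-hard to distinguish the case
where at most $s$ of the sets partition the ground set from the case where every cover uses at least
$gs$ sets.

\begin{theorem}\label{t:hard}
Let $\alpha=0$ and $\beta=1$. It is NP-hard to approximate $\phi(X)$, for rational and possibly
singular $X\in\Q$, within any constant factor.
\end{theorem}

\begin{proof}
Let $A$ be the incidence matrix of the set system, with columns indexed by the sets $1,\ldots,n-1$.
A partition is a $0/1$ solution of $Aw=\mathbf 1$, and the support of any real solution is a cover.
Let $w_0$ be the solution of least Euclidean norm. If there is no solution, or if $\|w_0\|_2^2>n$,
there is no partition and we are done. Otherwise, index the coordinates of $\reals^n$ by
$0,\ldots,n-1$, let $P$ be the orthogonal projector on $\{0\}\times\ker A$, and put
\[
u_0=(1,n^{-3}w_0),\qquad X=\tfrac12u_0u_0^T+n^{-3}P .
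\]
This rational matrix is computable in polynomial time. It is positive semidefinite and has trace at
most $1$, so it lies in $\Q$.

Suppose that $w$ is a partition into at most $s$ sets. Write $u=(1,n^{-3}w)=u_0+h$. Then $h$ lies in
the range of $P$, $\|h\|_2^2\le n^{-5}$, and $\|u\|_2\geq\|u_0\|_2$. With $\epsilon=n^{-2}$,
\[
Z_1:=\frac{uu^T}{2(1+\epsilon)}\preceq\frac12u_0u_0^T+\frac1{2\epsilon}hh^T\preceq X .
\]
The remainder $Z_2=X-Z_1\succeq0$ has trace at most $\epsilon\|u_0\|_2^2/2+n^{-2}\le2n^{-2}$. Take
$B=Z_k/\Tr Z_k$ with probability $\Tr Z_k$ for $k=1,2$, and $B=0$ otherwise. This representation gives
\[
\phi(X)\le s(s+1)+2\le4s^2 .
\]

Suppose instead that every cover uses at least $gs$ sets, and let $B$ be any representation of $X$.
As its values are positive semidefinite, their columns lie in the range of $X$, and so have the form
$(t,y)$ with $Ay=tn^{-3}\mathbf1$. A column with $t\ne0$ therefore has at least $gs$ non-zero entries
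in $y$, hence at least $gs$ non-zero entries off the diagonal. If $B_{00}>0$, this applies to column
$0$, and then to each of the at least $gs$ columns $j\geq1$ with $B_{0j}\ne0$. So
$\Card(B)\ge(gs)^2$ on this event. Since $B_{00}\le1$ and $\Ex B_{00}=1/2$, the event has probability
at least $1/2$. Thus $\phi(X)\ge g^2s^2/2$, and the gap $g^2/8$ is arbitrarily large.
\end{proof}

\section{Consequences and Examples}
\label{s:examples}

\mysubsection{Comparing the two bounds}
With the notation and normalization of the proof of Theorem \ref{t:main}, we have $r_i\le b\sqrt n$ and
$v_i\ge a/2$. So $\Psi\le\kappa\sqrt n\,\ell$, and $\phi=O(\sqrt n)\,\ell$ for bounded $\kappa$. This
order is attained. Let $n\ge4$ be a power of two, let $H_n$ be a symmetric Hadamard matrix, and set
$X^0=\id/2+H_n/(4\sqrt n)$. Then
\[
\kappa(X^0)=3,\qquad\ell(X^0)=(n-1)\sqrt n/2,\qquad\Psi(X^0)\ge(n-1)^2/4 .
\]

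The gap persists when we ask how many edges are needed to reach a given likelihood. Take
$\Sigma=(X^0)^{-1}$, and let ${\cal C}$ consist of the $X\in\Q$ at which
$\log\det X-\langle\Sigma,X\rangle$ is within $n/512$ of its maximum. This function is $1$-strongly
concave on $\Q$, so $\|X-X^0\|_F^2\le n/256$ on ${\cal C}$. It follows that $\sum_ir_i\ge n^{3/2}/8$, and
hence $\Psi\ge4(\sum_ir_i)^2/n\ge n^2/16$, on ${\cal C}$. Minimizing $\Psi$ therefore certifies that
order $n^2$ edges are needed. Minimizing $\ell$ gives a bound of at most $n^{3/2}/2$.

\mysubsection{Sparse points of a convex set}
If a small spectral error is allowed, no assumption on $\kappa$ is needed.

\begin{corollary}\label{c:convex}
Let ${\c\cal C}\subset\Q$ be non-empty, closed and convex. Let $s$ be the minimum of $\Card$ on
${\cal C}$, and let $\hat X$ minimize $\Psi$ on ${\cal C}$. For every $0<\eta\le1$, there is $B\in\Q$,
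not necessarily in ${\cal C}$, with
\[
\|B-\hat X\|\le\eta(\beta-\alpha),\qquad\Card(B)\le8C_0^2\,s/\eta^2 .
\]
\end{corollary}

\begin{proof}
We have $\Psi(\hat X)\le s$. The matrix $Y=(1-\eta)\hat X+\eta\id/2$ is within $\eta/2$ of $\hat X$ and
has its spectrum in $[\eta/2,1-\eta/2]$. Apply Lemma \ref{l:sparse} to $Y$, with accuracy $\eta/2$ and
with the array (\ref{eq:z}) for $\hat X$. Choose an outcome at which $\Card$ is at most its mean.
\end{proof}

The $l_1$ penalty has no such guarantee. Let $m\ge4$ be a power of four, let $n=2m^{3/2}$, and let $J$ be
the adjacency matrix of a perfect matching on $n-m$ vertices. Take for ${\cal C}$ the segment between
\[
X^1=\tfrac12\big(\id+(0\oplus J)\big)\qquad\mbox{and}\qquad
X^2=\tfrac12\big(\id+(H_m/\sqrt m\oplus0)\big).
\]
Then $s\le n$. The function $\ell$ is affine on ${\cal C}$, and its only minimizer is $X^2$. If
$\|B-X^2\|\le1/4$, then each row of the Hadamard block loses at most $m/4$ entries in $B$. So
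$\Card(B)\ge m^2/2\ge n^{4/3}/6$. These statements concern relaxations; we make no claim about the
statistical error of the corresponding estimators.

\mysubsection{Models of bounded degree}
The rounding also describes the convex hull of the models of a given maximum degree. We center and scale
$\Q$ so that it becomes the unit ball of the spectral norm.

\begin{corollary}\label{c:degree}
For an integer $d\ge1$, let ${\cal D}$ be the convex hull of the $Y\in\symm^n$ with $\|Y\|\le1$ and at
most $d$ non-zero off-diagonal entries per row. Let
\[
{\cal P}=\{Y\in\symm^n:\|Y\|\le1,\ \max_ir_i(Y)\le\sqrt d\}.
\]
Then $\gamma^{-1}{\cal P}\subset{\cal D}\subset{\cal P}$, where $\gamma=16C_0^2$.
\end{corollary}

\begin{proof}
The second inclusion follows from Cauchy--Schwarz. For the first, let $Y\in{\cal P}$.

If $d\ge\gamma$, put $h=\gamma/\sqrt d$. Apply Lemma \ref{l:round} to the pairs with $0<|Y_e|<h$, taking
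$p_e=|Y_e|/h$, $w_e=h\sgn(Y_e)$ and $\tau=\sqrt\gamma$, and keep the other entries. The resulting $B$
has mean $Y$ and norm at most $1+C_0\sqrt\gamma\le\gamma$. Its non-zero off-diagonal entries have
magnitude at least $h$, so each row has at most $\gamma^2/h^2=d$ of them. Hence $Y/\gamma\in{\cal D}$.

If $d<\gamma$, the absolute row sums of $Y/\gamma$ are at most $2/3$. Then $(\id+Y/\gamma)/2$ satisfies
the conditions of Theorem \ref{t:exact}, whose proof represents it by matrices of degree at most one.
\end{proof}

In particular, the maximum of any linear function of $Y$ over the models of degree at most $d$ is given,
within an absolute constant factor, by a semidefinite program over ${\cal P}$.

\end{document}
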